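# Common Indices in Particle Filters. Range of Validity and Long-Horizon Bounds for Stable Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** The common-indices method of Coquelin, Deguest and Munos resamples a particle filter at a parameter $\theta$ and reuses the selection indices, with a likelihood ratio correction, at another parameter $\theta'$. They proved consistency at a fixed time, for $\theta'$ in an unspecified neighborhood of $\theta$. We let $\theta'$, the horizon $n$ and the number $N$ of particles vary together. Throughout, actions and observations are held fixed, resampling is multinomial, the feature is bounded and the exact filter is stable.

Under a non-degeneracy condition, we determine the expectation of the cumulative squared error, truncated at 1, up to constant factors. If the two models also separate steadily, at entropy rate $I$, consistency over the whole horizon has a cutoff at $n=(\log N)/I$. For smooth models with fading memory, the time-averaged mean square error is nevertheless $O(1/N+|\theta'-\theta|^2)$ at every horizon. For the same models, a new way of drawing the indices gives mean square error $O((\log N)^{1+d/2}/N)$ at every time and every point of a $d$-dimensional parameter cube.

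**Key-words:** Partially Observable Markov Decision Problems, particle filtering, common indices, sample size, time-uniform bounds

## 1 Introduction

In a Partially Observable Markov Decision Problem (POMDP), the **state process** follows $X_t=F(X_{t-1},A_{t-1},U_t)$. The $U_t$ are independent, with law $\nu$ on a standard Borel space $U$, and $X_1$ is a function of $U_1$. The **observation** $Y_t$ has density $g(X_t,\cdot)$. The **belief state** $b_t$ is the conditional law of $X_t$ given the history, and a policy with parameter $\theta$ takes the **action** $A_t=\pi_\theta(b_t(f))$. We take the feature $f$ with values in $[0,1]$; bounded vector features can be treated coordinate by coordinate.

A Particle Filter (PF) approximates $b_t(f)$, but its selection indices jump when $\theta$ moves, which makes finite differences noisy. Coquelin, Deguest and Munos (2008), hereafter CDM, remove the jumps. They keep the indices drawn at $\theta$ and reweight the particle paths to target $\theta'$. Their main result (their Proposition 2) is that, at a fixed time and for $\theta'$ in some neighborhood of $\theta$, the reweighted estimate converges almost surely as $N\to\infty$.

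The weights are products over the entire past, so they degenerate as time passes. We answer three questions that a fixed-time theorem leaves open.

1. *When does the method work?* For stable filters, Proposition 1 bounds the truncated cumulative error by an explicit functional of the likelihood ratio. Under a non-degeneracy condition it gives a matching lower bound. Corollary 1 locates the horizon at which consistency is lost when the two models separate steadily.
2. *What happens after the weights degenerate?* For smooth models with fading memory, Proposition 2 bounds the time-averaged mean square error by $C(1/N+|\theta'-\theta|^2)$, whatever the horizon.
3. *Can one set of indices serve all parameters at all times?* For the same models on a parameter cube, Proposition 3 shows that it can, at the Monte Carlo rate up to logarithms.

As in the proof of CDM, the action and observation sequences attached to each parameter are treated as given. We do not analyze the feedback of particle noise into the actions. Our statements therefore concern beliefs and their finite differences, not the closed-loop gradient of the reward.

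Section 2 defines the filter and the assumptions. Section 3 states the results, and Section 4 works out an example. The proofs are in the appendices.

## 2 Particle Filters with common indices

### 2.1 Beliefs along a fixed record

For each parameter $\theta$, fix a *record* $(a_t(\theta),y_t(\theta))_{t\ge1}$ of actions and observations. It may be, for instance, the record produced by the exact-belief policy $\pi_\theta$ along one sample path of the system noise.

A noise path $u_{1:t}$ determines states $x_t^\theta=F(x_{t-1}^\theta,a_{t-1}(\theta),u_t)$, and hence two functions on $U^t$:
$$g_t^\theta=g(x_t^\theta,y_t(\theta)),\qquad f_t^\theta=f(x_t^\theta).$$
Only these functions matter below, so $F$ and $g$ may themselves depend on $\theta$ and $t$. The posterior law of the noise and the belief feature are
$$P_t^\theta(du)=\frac1{Z_t^\theta}\prod_{s=1}^t g_s^\theta(u_{1:s})\,\nu^{\otimes t}(du),\qquad b_{t,\theta}(f)=P_t^\theta(f_t^\theta),$$
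where $Z_t^\theta$ is the normalizing constant. We also put $H^\theta_{s,t}(u_{1:s})=\int\prod_{r=s+1}^t g_r^\theta\,d\nu^{\otimes(t-s)}$, with $H^\theta_{t,t}=1$.

### 2.2 The common-indices estimator

> **Algorithm 1** Common-indices filter with $N\ge2$ particles
>
> Start from $N$ empty paths with weights $l_0^i(\theta)=1$. For $t=1,2,\dots$:
>
> **Transition.** Draw $u_t^{1:N}$ i.i.d. from $\nu$. Set $\tilde\xi_t^i=(\xi_{t-1}^i,u_t^i)$, $\tilde l_t^i(\theta)=l_{t-1}^i(\theta)g_t^\theta(\tilde\xi_t^i)$ and $w_t^i(\theta)=\tilde l_t^i(\theta)/\sum_j\tilde l_t^j(\theta)$.
>
> **Selection.** From the draws made so far, form one probability vector $p_t$, shared by all parameters. Draw $k_t^{1:N}$ i.i.d. from $p_t$. With $k=k_t^j$, set $\xi_t^j=\tilde\xi_t^{k}$ and $l_t^j(\theta)=\tilde l_t^{k}(\theta)/(Np_t^{k})$.
>
> **Estimate.** $b^N_{t,\theta}(f)=\sum_j l_t^j(\theta)f_t^\theta(\xi_t^j)\big/\sum_j l_t^j(\theta)$.

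We write $e_t(\theta)=b^N_{t,\theta}(f)-b_{t,\theta}(f)$.

The **reference rule** at $\theta$ is the choice $p_t=w_t(\theta)$. Under this rule the weights $l_t^j(\theta)$ are all equal, and $l_t^j(\theta')$ is proportional to $\prod_{s\le t}g_s^{\theta'}/g_s^\theta$ along $\xi_t^j$. Thus $b^N_{t,\theta'}(f)$ is exactly estimator (3) of CDM.

### 2.3 Assumptions

Write $\operatorname{osc}=\sup-\inf$.

**(A) Stability.** There are $\kappa\ge1$ and $\rho\in(0,1)$ such that, for the parameters considered and all $1\le s\le t$,
$$0<\sup g_s^\theta H^\theta_{s,t}\le\kappa\inf g_s^\theta H^\theta_{s,t}<\infty,\qquad \operatorname{osc}P_t^\theta(f_t^\theta\mid u_{1:s})\le\kappa\rho^{t-s}.$$

On a fixed horizon, (A) holds as soon as $g$ is bounded above and away from zero. It holds at all horizons under the usual strong mixing conditions (Del Moral, 2004).

**(B) Smooth fading memory.** The parameter set is $\Theta=[0,1]^d$. The functions $\log g_t^\theta$ and $f_t^\theta$ are $C^2$ in $\theta$. There are $\beta<\infty$ and $\alpha\in(0,1)$ such that $|\nabla f_t^\theta|,|\nabla^2f_t^\theta|\le\beta$ and, whenever $u,u'\in U^t$ agree after time $s\le t$,
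$$|f_t^\theta(u)-f_t^\theta(u')|\le\beta\alpha^{t-s},\qquad |\nabla^k\log g_t^\theta(u)-\nabla^k\log g_t^\theta(u')|\le\beta\alpha^{t-s}\quad(k=0,1,2).$$

Assumption (B) implies (A) (Lemma 5), and it requires no transition density. It holds under the following conditions:

- the state space is bounded and convex, and $\|\partial_xF\|\le\alpha_0<1$;
- $F$, $\log g$ and $f$ have bounded derivatives up to order three, uniformly in the noise;
- the first two $\theta$-derivatives of the records are continuous and bounded uniformly in time.

Indeed, $\nabla x_t^\theta$ and $\nabla^2x_t^\theta$ are then bounded. After time $s$, the difference $\delta_t^{k}$ between the values of $\nabla^kx_t^\theta$ on $u$ and $u'$ satisfies $|\delta^k_t|\le\alpha_0|\delta^k_{t-1}|+C\sum_{j<k}|\delta^j_{t-1}|$. So any $\alpha\in(\alpha_0,1)$ works.

The letters $c,C$ denote positive constants that depend only on the constants in the assumptions in force, including $d$. They never depend on $N$ or on time.

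## 3 The range of validity of common indices

Reweighting a PF run at another parameter has mostly been analyzed at a fixed horizon or for infinitesimal perturbations. Le Gland (2007) proves central limit theorems for such weighted systems, and Svensson et al. (2018) use them to build smooth likelihood surfaces. Ścibior and Wood (2021) and Tan et al. (2024) differentiate the correction at $\theta'=\theta$. The latter also discount old likelihood ratios, and study the bias and variance of the resulting score. Del Moral et al. (2015) and Olsson and Westerborn Alenlöv (2020) obtain time-uniform bounds for the filter derivative at one parameter, using transition densities.

For independent samples, Chatterjee and Diaconis (2018) show that importance sampling needs about $\exp(\mathrm{KL})$ draws. This is the closest precedent for our cutoff. In our setting the samples share a genealogy, and the error concerns only the current state. We know of no earlier two-sided bound for this estimator, and no earlier bound of order $1/N+|\theta'-\theta|^2$ valid at all horizons.

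### 3.1 Indices drawn at a reference parameter

In this subsection the indices follow the reference rule at $\theta$. Unprimed quantities refer to $\theta$ and primed ones to $\theta'$, except that we abbreviate $e_t=e_t(\theta')$. Let $L_{t,n}$ be the likelihood ratio of $u_{1:t}$ under $P_n'$ and $P_n$:
$$L_{n,n}=\frac{dP_n'}{dP_n},\qquad L_{t,n}=P_n(L_{n,n}\mid u_{1:t}).$$

A lower bound on the error must exclude cases such as a constant feature.

**(C) Non-degeneracy.** There is $v>0$ such that, for all $t$ and $u_{1:t-1}$, the variance of $g_t'\,(f_t'-b_{t,\theta'}(f))$ over $u_t\sim\nu$ is at least $v(\sup g_t')^2$.

**Proposition 1** (Order of the error). *Define*
$$\mathcal E=\mathbb E\Big[1\wedge\sum_{t=1}^ne_t^2\Big],\qquad Q=P_n'\Big(1\wedge\frac1N\sum_{t=1}^nL_{t,n}\Big).$$
*Under (A), $\mathcal E\le CQ$ for all $n$ and $N$. Under (A) and (C), also $\mathcal E\ge cQ$.*

The proof is in Appendix B. The quantity $Q$ involves no particle system, and $\theta'$ need not be close to $\theta$. Since $e_n^2\le1$, we get $\mathbb Ee_n^2\le CQ$, which is $O(1/N)$ at a fixed horizon.

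More generally, take any sequence of triples $(N,n,\theta')$ along which (A) and (C) hold with fixed constants. The cumulative error tends to zero in probability *if and only if* $N^{-1}\sum_tL_{t,n}$ does so under $P_n'$.

For a fixed $\theta'$ there is a sharp threshold, beyond which some individual estimate has an error of constant size with probability bounded away from zero.

**Corollary 1** (Cutoff). *Fix $\theta,\theta'$ satisfying (A). Suppose that $n^{-1}\log L_{n,n}\to I\in(0,\infty)$ in $P_n'$-probability. Fix $\tau>0$, put $n=\lfloor\tau\log N\rfloor$, and let $N\to\infty$.*

*(i) If $\tau<1/I$, then $\sum_{t\le n}e_t^2\to0$ in probability.*

*(ii) Suppose that (C) holds, and that there is a fixed $m$ such that $P_n(L_{t+m,n}^2\mid u_{1:t})\ge2L_{t,n}^2$ whenever $0\le t\le n-m$. If $\tau>1/I$, then $\liminf\mathbb E\max_{t\le n}e_t^2>0$.*

The extra condition in (ii) says that the two models differ on every time window of length $m$. The proof is in Appendix C.

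Past the cutoff, one might expect the size of the error to be unrelated to $|\theta'-\theta|$, since even a small perturbation eventually spreads the weights widely. The next result shows otherwise.

**Proposition 2** (A bound at every horizon). *Under (A), for all $n$ and $N$,*
$$\sum_{t=1}^n\mathbb Ee_t^2\le C\Big(\frac nN+\log P_n(1/L_{n,n})\Big).\tag{1}$$
*Under (B), for all $n$, $N$ and $\theta,\theta'\in\Theta$,*
$$\frac1n\sum_{t=1}^n\mathbb Ee_t^2\le C\Big(\frac1N+|\theta'-\theta|^2\Big).\tag{2}$$

The proof is in Appendix D. The moment of the likelihood ratio enters (1) only through its logarithm.

By (2), the unmodified estimator is consistent in time average on every shrinking neighborhood of $\theta$, with no constraint linking $n$ to $N$. Likewise, a centered difference quotient with step $h$ estimates the exact quotient with time-averaged mean square error at most $C(1+1/(Nh^2))$. This bound is uniform in $n$, but does not tend to zero with $N$. To obtain a bound that does, we change the indices.

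### 3.2 Indices drawn by renewal

The new rule keeps Algorithm 1 and changes only $p_t$. It combines two known ideas: sampling from a mixture of targets (Veach & Guibas, 1995), and discarding the distant past, as in fixed-lag smoothing (Olsson et al., 2008). Here the past is discarded through the genealogy. We force all particles to have a recent common ancestor, so that old likelihood factors cancel.

Assume (B), and let $\rho$ be as in (A). Fix $\gamma\ge2/\log(1/\rho)$ and put $T=1+\lceil\gamma\log N\rceil$. Divide $\Theta$ into $K=\lceil\sqrt T\rceil^d$ equal cubes, with centers $\theta_1,\dots,\theta_K$. For a nonempty set $\mathcal C$ of indices, put
$$m_t^{\mathcal C}(i)=\frac1K\sum_{k=1}^K\frac{w_t^i(\theta_k)\mathbf 1\{i\in\mathcal C\}}{\sum_{j\in\mathcal C}w_t^j(\theta_k)}.$$
Let $m_t^\emptyset$ be the point mass at index 1, and write $m_t^{\rm all}$ when $\mathcal C=\{1,\dots,N\}$.

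> **Algorithm 2** Renewal rule
>
> At each time $s\in\{T,2T,\dots\}$, call $\tilde\xi_s^1$ the *founder*. *Family $s$* consists of the founder and its descendants. Family 0 is the whole population.
>
> At time $t$, let $s=T\lfloor t/T\rfloor$, and let $\mathcal C$ be the set of $i$ such that $\tilde\xi_t^i$ is in family $s$.
>
> If $t<s+T-1$, set $p_t=\frac12m_t^{\rm all}+\frac12m_t^{\mathcal C}$.
>
> If $t=s+T-1$, set $p_t=m_t^{\mathcal C}$.

**Proposition 3** (All parameters and all times). *Under (B) and the renewal rule, $\theta\mapsto b^N_{t,\theta}(f)$ is $C^2$ on $\Theta$. For all $N\ge2$, $t\ge1$ and $\theta,\theta'\in\Theta$,*
$$\mathbb E\,e_t(\theta)^2\le C\,\frac{(\log N)^{1+d/2}}N,\tag{3}$$
$$\mathbb E\,|e_t(\theta')-e_t(\theta)|^2\le C\,|\theta'-\theta|^2\,\frac{(\log N)^{3+d/2}}N,\tag{4}$$
*where $C$ may also depend on $\gamma$.*

The proof is in Appendix E. Bound (3) removes both the neighborhood and the fixed horizon from the consistency statement of CDM. By (4), finite differences of the belief are estimated consistently, uniformly in time and in the step.

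Generating the indices takes $O(NK)=O(N(\log N)^{d/2})$ evaluations of $F$ and $g$ per time step. Each further parameter then costs $O(N)$ per step. We do not claim that the powers of $\log N$ are optimal.

## 4 A worked example

Let the states $X_t=U_t$ be uniform on $[-1,1]$, and let $f(x)=(1+x)/2$. The policy sets a constant sensor gain $\theta/2$, with $\theta\in[0,1]$. The sensor returns $y\in\{-1,1\}$ with probability $(1+\theta xy/2)/2$. Fix any observation sequence, the same for all parameters.

Take the reference parameter $0$ and the target $\theta'=2a$, with $0<a\le1/2$. Then
$$L_{t,n}=\prod_{s\le t}(1+ay_su_s),\qquad I=\frac12\int_{-1}^1(1+au)\log(1+au)\,du=\frac{a^2}6+O(a^4).$$

Assumption (B) is immediate. The polynomial $u\mapsto(1+ayu)((1+u)/2-b)$ is nonconstant for every $(a,b)\in[0,\frac12]\times[0,1]$. By compactness, (C) holds uniformly in $a$. The remaining conditions of Corollary 1 follow from the law of large numbers and from $P_n(L_{t+m,n}^2\mid u_{1:t})=(1+a^2/3)^mL_{t,n}^2$.

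For small $a$, the cutoff is therefore near $n=6a^{-2}\log N$. The second moment $P_n(L_{n,n}^2)$ already reaches $N$ near $n=3a^{-2}\log N$. A variance calculation thus finds only half of the usable horizon.

The example also shows that (2) is sharp up to a factor $\log N$. Take $n=\lceil2(\log N)/I\rceil$. Under $P_n'$, the variable $\log L_{n,n}$ has mean $nI$ and variance at most $CnI$. Chebyshev's inequality gives $Q\ge1/2$ for large $N$, uniformly in $a$. By Proposition 1,
$$\frac1n\sum_{t\le n}\mathbb Ee_t^2\ge\frac cn\ge\frac{c\,a^2}{\log N}.$$

## A Preliminary lemmas

Fix a parameter satisfying (A) and a horizon $n$. Suppose that all $p_t^i$ are positive, as they are under the reference rule. Let $\mathcal F_t$ contain all draws up to and including transition $t$, with $\mathcal F_0$ trivial. Let $\mathcal G_t$ contain the draws made before transition $t$.

For bounded $\varphi$ on $U^n$, put $\varphi_t=P_n(\varphi\mid u_{1:t})$ and $\varphi_{n+1}=\varphi$. Define $M_0(\varphi)=P_n(\varphi)$ and
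$$M_t(\varphi)=\frac{\sum_i\tilde l_t^i\,(H_{t,n}\varphi_t)(\tilde\xi_t^i)}{NZ_n}\quad(1\le t\le n),\qquad M_{n+1}(\varphi)=\frac{\sum_jl_n^j\,\varphi(\xi_n^j)}{NZ_n}.\tag{5}$$
Write $M_t=M_t(1)$, and let $w_0=p_0$ be uniform. For $0\le t\le n$, Algorithm 1 gives
$$M_{t+1}(\varphi)=M_t\sum_{j=1}^NV_j\,\varphi_{t+1}(\zeta_j),\qquad V_j=\chi_j\,\frac{w_t^{k_t^j}}{Np_t^{k_t^j}}.\tag{6}$$
For $t<n$, here $\zeta_j=\tilde\xi_{t+1}^j$ and $\chi_j=(g_{t+1}H_{t+1,n})(\zeta_j)/\sum_iw_t^iH_{t,n}(\tilde\xi_t^i)$. For $t=n$, $\zeta_j=\xi_n^j$ and $\chi_j=1$. At $t=0$, simply $V_j=\chi_j/N$.

By (A), $\kappa^{-1}\le\chi_j\le\kappa$. Given $\mathcal F_t$, the pairs $(V_j,\zeta_j)$ are i.i.d. Averaging over the index and the new noise shows that $M_t(\varphi)$ is a martingale. In particular, $S_t=\sum_jV_j=M_{t+1}/M_t$ has conditional mean 1.

Set
$$q_t=\sum_iw_t^i\Big(1\wedge\frac{w_t^i}{Np_t^i}\Big),\qquad\eta_t=\mathbb E[(\sqrt{S_t}-1)^2\mid\mathcal F_t].$$
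The quantity $q_t$ does not depend on the horizon. Since $\eta_t=2(1-\mathbb E[\sqrt{S_t}\mid\mathcal F_t])$, every stopping time $\sigma\le n+1$ satisfies
$$\mathbb E(\sqrt{M_\sigma}-1)^2=2(1-\mathbb E\sqrt{M_\sigma})=\mathbb E\sum_{t<\sigma}\sqrt{M_t}\,\eta_t.\tag{7}$$
This is the Hellinger process identity (Jacod & Shiryaev, 2003).

We use the function $\psi(x)=x^2\wedge|x|$. It satisfies $\psi(x+y)\le4\psi(x)+4\psi(y)$, and $(\sqrt x-1)^2\le\psi(x-1)$ for $x\ge0$.

**Lemma 1** (One step). *We have*
$$\eta_t\le Cq_t,\qquad\frac1{3N}\le q_t\le C\Big(\frac1N+\eta_t\Big),\qquad\eta_t\le\mathbb E[-\log S_t\mid\mathcal F_t].$$
*If $\phi$ is an $\mathcal F_t$-measurable function with $|\phi|\le1$ and $\mathbb E[V_1\phi(\zeta_1)\mid\mathcal F_t]=0$, then*
$$\mathbb E\Big[\Big(S_t^{-1}\sum_jV_j\phi(\zeta_j)\Big)^2\,\Big|\,\mathcal F_t\Big]\le Cq_t.$$

*Proof.* All expectations are conditional on $\mathcal F_t$. The bounds on $\chi_j$ give $\kappa^{-2}q_t\le N\mathbb E\psi(V_1)\le\kappa^2q_t$.

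For any $|\phi|\le1$, let $W=\sum_jV_j\phi(\zeta_j)$. Split each summand according to whether $V_j\le1$, and center both sums. The first sum has second moment at most $N\mathbb E[V_1^2;V_1\le1]$. The second has first absolute moment at most $2N\mathbb E[V_1;V_1>1]$. Hence $\mathbb E\psi(W-\mathbb EW)\le Cq_t$.

Taking $\phi=1$ gives $\eta_t\le Cq_t$. The last claim follows from $|W/S_t|\le1\wedge(|W|+|S_t-1|)$.

The convex function $\omega(x)=\exp(-x)-1+x$ satisfies $\psi/3\le\omega\le\psi$ on $[0,\infty)$. Jensen's inequality, applied to $V_1/\chi_1$, gives $q_t\ge N\omega(1/N)\ge1/(3N)$.

Next, for $x>0$,
$$(\sqrt x-1)^2\ge\exp(-x)-\exp(-1)+\exp(-1)(x-1).$$
Indeed, both sides vanish together with their derivatives at 1, and $\frac12x^{-3/2}\ge\exp(-x)$. Thus $\eta_t\ge\mathbb E\exp(-S_t)-\exp(-1)$. By independence and $(1-1/N)^{N-1}\ge\exp(-1)$,
$$\mathbb E\exp(-S_t)=\Big(1-\frac1N+\mathbb E\omega(V_1)\Big)^N\ge\exp(-1)\Big(1-\frac1N+N\mathbb E\omega(V_1)\Big).$$
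This proves $q_t\le C(1/N+\eta_t)$. Finally, $-\log x\ge2(1-\sqrt x)$ gives the logarithmic bound. ∎

The next lemma is a form of Lenglart's domination inequality.

**Lemma 2.** *Let $(\mathcal H_t)$ be a filtration. Let $D_t\ge0$ be $\mathcal H_{t+1}$-measurable, and put $\bar D_t=\mathbb E[D_t\mid\mathcal H_t]$. Then $\mathbb E[1\wedge\sum D_t]\le2\,\mathbb E[1\wedge\sum\bar D_t]$. If every $D_t\le1$, then also $\mathbb E[1\wedge\sum\bar D_t]\le3\,\mathbb E[1\wedge\sum D_t]$.*

*Proof.* Keep the indices $t$ with $\sum_{s\le t}\bar D_s\le1$. This choice is $\mathcal H_t$-measurable, so the kept $D_t$ have expected sum at most $\mathbb E[1\wedge\sum\bar D_t]$. An index is dropped only if $\sum\bar D_t>1$. This gives the first claim.

For the second, keep the indices with $\sum_{s<t}D_s\le1$. The kept $\bar D_t$ have expected sum at most $\mathbb E[2\wedge\sum D_t]$. An index is dropped only if $\sum D_t>1$. ∎

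**Lemma 3** (Propagation of errors). *The errors $e_t$ at the parameter considered satisfy*
$$\sum_{t=1}^n\mathbb Ee_t^2\le C\sum_{t=0}^n\mathbb Eq_t,\qquad\mathbb E\Big[1\wedge\sum_{t=1}^ne_t^2\Big]\le C\,\mathbb E\Big[1\wedge\sum_{t=0}^nq_t\Big].$$

*Proof.* Use (5) with horizon $t$ and $\varphi=f_t$. The usual telescoping decomposition (Del Moral, 2004) is $e_t=\sum_{s=0}^t\Delta_{s,t}$, where
$$\Delta_{s,t}=\frac{M_{s+1}(\varphi)}{M_{s+1}}-\frac{M_s(\varphi)}{M_s}=\frac1{S_s}\sum_jV_j\Big(\varphi_{s+1}(\zeta_j)-\frac{M_s(\varphi)}{M_s}\Big).$$
The summands are conditionally centered. The bracket is bounded in absolute value by $\operatorname{osc}\varphi_{s+1}\le C\rho^{t-s}$. Lemma 1 gives $\mathbb E[\Delta_{s,t}^2\mid\mathcal F_s]\le C\rho^{2(t-s)}q_s$.

Put $D_s=\sum_{t=s\vee1}^n\rho^{s-t}\Delta_{s,t}^2$. This variable is $\mathcal F_{s+1}$-measurable, and $\mathbb E[D_s\mid\mathcal F_s]\le Cq_s$. By Cauchy–Schwarz, $\sum_te_t^2\le(1-\rho)^{-1}\sum_sD_s$. Taking expectations gives the first claim, and Lemma 2 gives the second. ∎

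The following bound is of the type proved by Cérou et al. (2011).

**Lemma 4** (Second moments). *Suppose that $V_j\le a$ at every step. Then*
$$\operatorname{Var}(M_{t+1}(\varphi)\mid\mathcal F_t)\le aM_tM_t(\varphi_{t+1}^2),\qquad\mathbb E[M_tM_t(\varphi^2)]\le(1+a)^tP_n(\varphi^2),$$
$$\operatorname{Var}M_{n+1}(\varphi)\le a(1+a)^n\sum_{t=1}^{n+1}P_n(\varphi_t^2).$$

*Proof.* The first bound follows from (6) and $V_j^2\le aV_j$. Separating diagonal from off-diagonal terms in (6) gives $\mathbb E[M_{t+1}M_{t+1}(\varphi^2)\mid\mathcal F_t]\le(1+a)M_tM_t(\varphi^2)$, hence the second bound. Summing the variances of the martingale increments gives the third. ∎

## B Proof of Proposition 1

Write $L_t=L_{t,n}$ and $\Lambda_t=N^{-1}\sum_{s=1}^tL_s$. At the reference parameter, $q_t=1/N$ and $1/(\kappa N)\le V_j\le\kappa/N$. Also $p_t^i\ge1/(\kappa N)$.

From (5), $M_t'(\varphi)=M_t(L_n\varphi)$. The $i$-th term of $M_t'$ is $L_t(\tilde\xi_t^i)$ times the $i$-th term of $M_t$. Each of $H_{t,n}$ and $H_{t,n}'$ varies by a factor of at most $\kappa$. Therefore
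$$\frac{w_t'^{\,i}}{p_t^i}\ge\kappa^{-2}L_t(\tilde\xi_t^i)\frac{M_t}{M_t'}.\tag{8}$$

Put $\varepsilon=\mathbb E[1\wedge\sum_{t=0}^nq_t']$. Lemma 3 gives $\mathcal E\le C\varepsilon$. It remains to prove that $\varepsilon\le CQ$, that $Q\le C\varepsilon$, and, under (C), that $\varepsilon\le C\mathcal E$.

**Step 1: $\varepsilon\le CQ$.** For each $t$, $P_n'(L_t\le1/4)\le1/4$. By Markov's inequality, with $P_n'$-probability at least $1/2$, at least half of the $L_t$ exceed $1/4$. Thus $Q\ge\frac1{16}(1\wedge n/N)$, and we may assume $n\le N$.

Let $\varphi=L_n\mathbf 1\{\Lambda_n\le1\}$. Then $0\le\varphi_t\le L_t\mathbf 1\{\Lambda_t\le1\}$, so
$$\frac1N\sum_{t=1}^nP_n(\varphi_t^2)\le P_n'\Big(\frac1N\sum_{t=1}^nL_t\mathbf 1\{\Lambda_t\le1\}\Big)\le Q.$$
Since $\varphi_{n+1}=\varphi_n$, Lemma 4 with $a=\kappa/N$ gives $\operatorname{Var}M_{n+1}(\varphi)\le CQ$.

The remainder $M'_{n+1}-M_{n+1}(\varphi)$ is nonnegative, and its mean is $P_n'(\Lambda_n>1)\le Q$. Centering both pieces, we obtain
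$$\mathbb E\big(\sqrt{M_{n+1}'}-1\big)^2\le\mathbb E\psi(M_{n+1}'-1)\le CQ.$$

The process $(\sqrt{M_t'}-1)^2$ is a submartingale. Doob's inequality gives $\mathbb P(\min_tM_t'<1/4)\le CQ$. Outside this event, Lemma 1 gives $q_t'\le C(1/N+\sqrt{M_t'}\,\eta_t')$ for every $t$. Summing and using (7), we get $\varepsilon\le C(Q+n/N)\le CQ$.

**Step 2: $Q\le C\varepsilon$.** Let $\sigma$ be the first $t\le n$ at which $\sum_{s\le t}q_s'>1$, or one of $M_t,M_t'$ lies outside $[1/4,4]$. Put $\sigma=n+1$ if there is no such time.

By Lemma 1 and $q_t=1/N\le3q_t'$, both $\eta_t$ and $\eta_t'$ are at most $Cq_t'$. Also $\mathbb E\sum_{t<\sigma}q_t'\le\varepsilon$. So (7) gives
$$\mathbb E(\sqrt{M_\sigma}-1)^2+\mathbb E(\sqrt{M_\sigma'}-1)^2\le C\varepsilon.$$
It follows that $\mathbb P(\sigma\le n)\le C\varepsilon$. Since $x\le2+2(\sqrt x-1)^2$, also $\mathbb E[M_\sigma';\sigma\le n]\le C\varepsilon$.

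We now use size-biasing, in the manner of Lyons et al. (1995). The martingale property gives
$$Q=\mathbb EM_{n+1}'(1\wedge\Lambda_n)\le\mathbb E[M_\sigma';\sigma\le n]+\sum_{t=1}^n\mathbb E\big[M_t'\big(1\wedge (L_t/N)\big);\sigma>t\big].$$
On $\{\sigma>t\}$, inequality (8) yields
$$M_t'\big(1\wedge (L_t/N)\big)\le4\kappa\sum_iw_t'^{\,i}\Big(1\wedge\frac{L_t(\tilde\xi_t^i)}N\Big)\le Cq_t'.$$
Hence $Q\le C\varepsilon$.

**Step 3: $\varepsilon\le C\mathcal E$ under (C).** Let $\lambda_t^i=l_{t-1}^i(\theta')/\sum_jl_{t-1}^j(\theta')$ and $R_t=\sum_i(\lambda_t^i)^2$. These are $\mathcal G_t$-measurable. We claim that
$$\mathbb E[e_t^2\mid\mathcal G_t]\ge cR_t.\tag{9}$$

Condition on $\mathcal G_t$, and use the last step of (6) with horizon $t$. Then $e_t=W/S$, where
$$W=\sum_jV_j'\big(f_t'(\xi_t^j)-b_{t,\theta'}(f)\big),\qquad S=\sum_jV_j'.$$
Here $V_j'\le\kappa$, so $\mathbb ES^2\le1+\kappa$. By Cauchy–Schwarz, $(\mathbb E|W|)^2\le(1+\kappa)\mathbb Ee_t^2$.

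Put $\hat g=g_t'/\sup g_t'$ and $B=\sum_i\lambda_t^i\,[\hat g\,(f_t'-b_{t,\theta'}(f))](\tilde\xi_t^i)$. Then
$$\mathbb E[W\mid\mathcal F_t]=\frac B{\sum_i\lambda_t^i\hat g(\tilde\xi_t^i)},$$
and the denominator is at most 1. With $\bar B=B-\mathbb EB$, this gives $\mathbb E|W|\ge\mathbb E|B|\ge\frac12\mathbb E|\bar B|$.

The summands of $\bar B$ are independent, centered, and bounded by $2\lambda_t^i$. So $\mathbb E\bar B^4\le48R_t^2$, while (C) gives $\mathbb E\bar B^2\ge vR_t$. By Hölder's inequality,
$$(\mathbb E|\bar B|)^2\ge\frac{(\mathbb E\bar B^2)^3}{\mathbb E\bar B^4}\ge\frac{v^3R_t}{48}.$$
This proves (9).

Finally, $w_t'^{\,i}\le\kappa\lambda_t^i$ gives $q_t'\le\kappa^3R_t$ for $t\ge1$, and $q_0'=1/N=R_1$. The second part of Lemma 2, with $D_t=e_t^2$ and $\mathcal H_t=\mathcal G_t$, gives $\varepsilon\le C\mathcal E$. ∎

## C Proof of Corollary 1

**(i)** Choose $\tau I<b<1$ and put $y=N^b$. For any $\delta>0$, Doob's inequality under $P_n$ gives
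$$P_n'(\max_tL_t>y)\le P_n'(L_n>\delta y)+\delta y\,P_n(\max_tL_t>y)\le o(1)+\delta.$$
Thus $\Lambda_n\le nN^{b-1}$ with $P_n'$-probability tending to 1. So $Q\to0$, and Proposition 1 applies.

**(ii)** Let $y=\delta N$, with $\delta>0$ to be chosen. Take $N$ large enough that $y\ge1$ and $m\le n\le N$. We first show that
$$\sum_{t=0}^nP_n(L_t^2;L_t\le y)\le Cy.\tag{10}$$

By (A), $L_{t+1}\le\kappa^2L_t$. The convex function $\Psi(x)=x^2/(x+y)$ has $\Psi''\ge c/y$ on $[0,\kappa^{2m}y]$. By hypothesis, the conditional variance of $L_{t+m}$ given $u_{1:t}$ is at least $L_t^2$. Hence
$$P_n\Psi(L_{t+m})-P_n\Psi(L_t)\ge\frac cy\,P_n(L_t^2;L_t\le y).$$
Since $0\le P_n\Psi(L_t)\le1$, the left sides sum to at most $m$. Each of the last $m$ terms of (10) is at most $y$. This proves (10).

Let $\sigma$ be the first $t\le n$ with $\max_iL_t(\tilde\xi_t^i)>y$, or $n+1$ if there is none. On $\{t<\sigma\}$, Lemma 4 gives
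$$\operatorname{Var}(M_{t+1}'\mid\mathcal F_t)\le\frac CN\,M_t\,M_t(L_t^2\mathbf 1\{L_t\le y\}).$$
By Lemma 4 again and (10), $\mathbb E(M_\sigma'-1)^2\le C\delta$. Fix $\delta$ so that $\mathbb P(|M_\sigma'-1|>1/2)\le1/4$.

On $\{\sigma=n+1\}$ we have $M_\sigma'=M_{n+1}'(\mathbf 1\{L_n\le y\})$. The latter variable has mean $P_n'(L_n\le y)$, which tends to zero because $\tau I>1$. Also $\mathbb E(M_\sigma-1)^2\le Cn/N\to0$. So for large $N$, with probability at least $1/2$,
$$\sigma\le n,\qquad M_\sigma'\le3/2,\qquad M_\sigma\ge1/2.$$

On this event, (8) gives an index $i$ with $w_\sigma'^{\,i}\ge\delta/(3\kappa^3)$. Hence $R_\sigma\ge c_1:=\delta^2/(9\kappa^8)$. The first $t$ with $R_t\ge c_1$ is a $(\mathcal G_t)$-stopping time. Applying (9) at that time gives $\mathbb E\max_{t\le n}e_t^2\ge cc_1/2$. ∎

## D Proof of Proposition 2

Lemmas 1 and 3, applied at $\theta'$, give
$$\sum_{t=1}^n\mathbb Ee_t^2\le C\Big(\frac nN+\sum_{t=0}^n\mathbb E[-\log S_t']\Big)=C\Big(\frac nN+\mathbb E[-\log M_{n+1}']\Big).\tag{11}$$
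This parallels the relation between overlap and log partition function for directed polymers (Carmona & Hu, 2002; Comets et al., 2003).

We bound the last term by comparison with the reference filter. Cauchy–Schwarz for the positive measure $M_{n+1}(\cdot)$ gives
$$M_{n+1}^2\le M_{n+1}(L_n)\,M_{n+1}(1/L_n)=M_{n+1}'\,M_{n+1}(1/L_n).$$
Take logarithms, then use Jensen's inequality and $\mathbb EM_{n+1}(1/L_n)=P_n(1/L_n)$. We obtain
$$\mathbb E[-\log M_{n+1}']\le2\,\mathbb E[-\log M_{n+1}]+\log P_n(1/L_n).$$

At the reference parameter, $S_t\ge1/\kappa$ and $\operatorname{Var}(S_t\mid\mathcal F_t)\le\kappa/N$. Since $x-1-\log x\le(x-1)^2/x$, we have $\mathbb E[-\log S_t]\le\kappa^2/N$. So $\mathbb E[-\log M_{n+1}]\le\kappa^2(n+1)/N$. Together with (11), this proves (1).

We have $P_n(1/L_n)=P_n'((dP_n/dP_n')^2)$. Bound (2) therefore follows from the next lemma, with $s=0$ and the two parameters exchanged. ∎

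**Lemma 5.** *Assumption (B) implies (A), uniformly on $\Theta$. Moreover, fix $0\le s\le t$ and $u_{1:s}$, and let $P,P'$ be the laws $P_t^\theta,P_t^{\theta'}$ conditioned on $u_{1:s}$. Then, under (B),*
$$\log P\big((dP'/dP)^2\big)\le C(t-s)|\theta'-\theta|^2.$$

*Proof.* Summing the bounds in (B) gives $\operatorname{osc}\log(g_sH_{s,t})\le\beta/(1-\alpha)$. This is the first part of (A).

For the second part we use a coupling as in Bressaud et al. (1999). Given two pasts of length $s$, extend them under $P_t$ one coordinate at a time, using a maximal coupling at each step. Count $s$ as a time of disagreement.

The conditional density of $u_k$ is $g_kH_{k,t}/H_{k-1,t}$. If the last disagreement was at time $k-j$, the logarithms of the two densities differ by at most $\delta_j=2\beta\alpha^j/(1-\alpha)$. The two coordinates then agree with probability at least $\exp(-\delta_j)$.

Given the history up to a disagreement, the waiting time $J$ to the next one therefore satisfies
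$$\mathbb P(J=\infty)\ge c_0:=\exp\Big(-\sum_{j\ge1}\delta_j\Big),\qquad\mathbb P(J=j)\le\delta_j.$$
Choose $z\in(1,1/\alpha)$ with $\sum_j(z^j-1)\delta_j\le c_0/2$. Then $\mathbb E[z^J;J<\infty]\le1-c_0/2$. Summing over successive disagreements,
$$\mathbb E\sum_{k\text{ a disagreement}}z^{k-s}\le2/c_0.\tag{12}$$
If $k$ is the last disagreement, the two values of $f_t$ differ by at most $\beta\alpha^{t-k}\le\beta z^{k-t}$. So (12) gives the second part of (A), with $\rho=1/z$.

Now put $h=|\theta'-\theta|$ and $\ell=\log(dP'/dP)$. By (B) for first derivatives, changing one coordinate changes $\ell$ by at most $\beta h/(1-\alpha)$. By (12), two pasts that differ only in their last coordinate have coupled extensions that differ in at most $2/c_0$ coordinates on average.

Hence each of the $t-s$ increments of the Doob martingale of $\ell$ under $P$ has conditional range at most $Ch$. Hoeffding's lemma gives $\log P(\exp(2\ell))\le2P(\ell)+C(t-s)h^2$. Finally, $P(\ell)\le0$ by Jensen's inequality. ∎

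## E Proof of Proposition 3

Fix $t$. If $t\le2T-2$, put $s=0$. Otherwise let $s$ be the multiple of $T$ with $T-1\le t-s\le2T-2$. Algorithm 2 has three direct consequences.

- **(a)** At each time $r\in[s\vee1,t]$ at which family $s$ occupies a nonempty index set $\mathcal C$, we have $p_r\ge m_r^{\mathcal C}/2$. For $r\ge s+T$, this holds because a surviving family is the whole population.
- **(b)** After selection $t$, family $s$ is either the whole population or empty.
- **(c)** All the $\xi_t^j$ share their first $s$ coordinates. If the family died out, this is ensured by the choice of $m^\emptyset$ at time $s+T-1$.

Condition on $\mathcal F_s$, and let $z$ be the founder's path, which is empty if $s=0$. Put
$$P^\theta=P_t^\theta(\cdot\mid u_{1:s}=z),\qquad\bar b_\theta=P^\theta(f_t^\theta),\qquad\bar e_\theta=b^N_{t,\theta}(f)-\bar b_\theta,\qquad\epsilon^2=\frac{KT}N.$$
Write $h=|\theta'-\theta|$.

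**Step 1: deterministic derivative bounds.** The function $P_t^\theta(f_t^\theta\mid u_{1:k})$ has the form
$$\frac{\int f_t^\theta\exp(\Phi_\theta)\,d\varpi}{\int\exp(\Phi_\theta)\,d\varpi},\qquad\Phi_\theta=\sum_{r=k+1}^t\log g_r^\theta,$$
with a measure $\varpi$ that does not depend on $\theta$. By (c), $b^N_{t,\theta}(f)$ has the same form with $k=s$.

By (B), $\nabla\Phi_\theta$ and $\nabla^2\Phi_\theta$ vary by at most $\beta(t-k)$ over paths. Differentiating, we see that such a ratio is $C^2$, with gradient at most $C(t-k+1)$ and Hessian at most $C(t-k+1)^2$. In particular,
$$|\bar e_\theta|\le1,\qquad|\bar e_{\theta'}-\bar e_\theta|\le CTh.\tag{13}$$

**Step 2: the particle error.** We show that, in conditional $L^2$ norm,
$$\|\bar e_\theta\|_2\le C\epsilon,\qquad\|\bar e_{\theta'}-\bar e_\theta\|_2\le CTh\,\epsilon.\tag{14}$$
By (13), we may assume $\epsilon\le1$.

Let $\theta_*$ be a center closest to $\theta$, and put $P^*=P^{\theta_*}$. For $s\le r\le t+1$, form the sums (5) at $\theta_*$ with horizon $t$, restricted to family $s$. Normalize them so that $M_s(\varphi)=P^*(\varphi)$. They vanish once the family is extinct.

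Representation (6) still holds, with the weights normalized within the family and $V_j=0$ for parents outside it. By (a), $p_r$ is positive on the family, so these sums are martingales. Also by (a), $V_j\le2\kappa K/N$.

The proof of Lemma 4 uses only these facts. There are at most $2T$ steps, so the random measure $\mu=M_{t+1}(\cdot)$ satisfies
$$\|\mu(\varphi)-P^*(\varphi)\|_2\le C\epsilon\,P^*(\varphi^2)^{1/2}.\tag{15}$$

Let $L^\theta=dP^\theta/dP^*$ and $\varphi^\theta=L^\theta(f_t^\theta-\bar b_\theta)$. Then $P^*(L^\theta)=1$ and $P^*(\varphi^\theta)=0$. Since $T|\theta-\theta_*|^2\le d$, Lemma 5 gives $P^*((L^\theta)^2)\le C$.

If the family survives, (b) gives $\bar e_\theta=\mu(\varphi^\theta)/\mu(L^\theta)$. Otherwise $\mu=0$. In both cases,
$$\bar e_\theta=\mu(\varphi^\theta)+\bar e_\theta\big(1-\mu(L^\theta)\big).\tag{16}$$
With (15), this proves the first bound in (14), for every $\theta$. For $h>1/T$, the second bound follows by the triangle inequality.

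Now let $h\le1/T$, and use the same center $\theta_*$ for $\theta'$. The gradient of $\log L^\theta$ is $\nabla\Phi_\theta-P^\theta(\nabla\Phi_\theta)$, which is bounded by $CT$. Together with Step 1, this gives
$$|L^{\theta'}-L^\theta|+|\varphi^{\theta'}-\varphi^\theta|\le CTh\,L^\theta.$$
Both differences have mean zero under $P^*$. Subtracting (16) at the two parameters,
$$\bar e_{\theta'}-\bar e_\theta=\mu(\varphi^{\theta'}-\varphi^\theta)+(\bar e_{\theta'}-\bar e_\theta)\big(1-\mu(L^\theta)\big)-\bar e_{\theta'}\,\mu(L^{\theta'}-L^\theta).$$
By (13) and (15), each term on the right has norm at most $CTh\epsilon$. This completes (14).

**Step 3: the effect of the founder.** If $s=0$, then $\bar b_\theta=b_{t,\theta}(f)$. Otherwise
$$\bar b_\theta-b_{t,\theta}(f)=\sum_{k=1}^sr_k(\theta),\qquad r_k(\theta)=P_t^\theta(f_t^\theta\mid z_{1:k})-P_t^\theta(f_t^\theta\mid z_{1:k-1}).$$
By (A), $|r_k|\le\kappa\rho^{t-k}$. By Step 1, $|\nabla^2r_k|\le C(t-k+2)^2$.

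Apply Taylor's formula along each coordinate, with a step of length $\frac12\rho^{(t-k)/2}$ that stays inside the cube. This gives $|\nabla r_k|\le C(t-k+2)^2\rho^{(t-k)/2}$. Now sum over $t-k\ge T-1$ and use $\rho^{T/2}\le1/N$:
$$|\bar b_\theta-b_{t,\theta}(f)|\le\frac C{N^2}\le C\epsilon,\qquad|\nabla(\bar b_\theta-b_{t,\theta}(f))|\le\frac{CT^2}N\le CT\epsilon.$$

Add these bounds to (14) and remove the conditioning. Since $T\le C\log N$ and $\epsilon^2\le C(\log N)^{1+d/2}/N$, we obtain (3) and (4). ∎
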